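# Sharp Last-Iterate Rates for Robust Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fountoulakis and Tappenden proved that the stationarity residual $g(x_k)$ of Robust Coordinate Descent (RCD) tends to zero with probability one. We determine how fast. For convex composite problems with a bounded level set, we show that $\mathbf E\|g(x_k)\|^2=o(k^{-2})$ and that, with probability one, $\|g(x_k)\|=o(\sqrt{\log k}/k)$. The almost sure rate cannot be improved, even for ordinary randomized coordinate descent in two variables. The results allow arbitrary uniformly bounded, uniformly positive definite Hessian approximations, varying blocks, a line search and inexact subproblem solves. The constant in our nonasymptotic bound is doubly exponential in the dimension, and we prove that this is necessary. We also prove a dimension-free bound and show that its exponent has the best possible order.

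## 1. Introduction

We consider the convex composite problem
$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\tag{1.1}$$
where $f$ is convex and smooth, and $\Psi$ is convex, block separable and possibly nonsmooth.

The RCD method of Fountoulakis and Tappenden [7] samples a set of coordinates, approximately minimizes a piecewise quadratic model on that set, and performs a line search. Its global convergence theorem [7, Theorem 4.5] states that the proximal gradient residual $g(x_k)$ tends to zero with probability one. No rate is given.

Unlike the gap in objective value, the residual can be computed. However, it involves every coordinate, so a coordinate method evaluates it rarely and returns its last iterate. The residual is also not monotone along the iterations. The standard telescoping argument therefore gives a good bound only for the best iterate, which the method does not identify. In this paper we find the optimal rate for the last iterate.

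### 1.1. Literature review

Richtárik and Takáč [14] established $O(1/k)$ complexity in objective value for randomized coordinate descent applied to (1.1). Such bounds were extended to inexact variable metric methods by Fountoulakis and Tappenden [8] and by Lee and Wright [12]. For fixed step sizes, Lee and Wright [11] improved the expected rate to $o(1/k)$. Residual bounds for the best iterate, without convexity, appear in [12] and in the work of Zhu and Qian [16]. Both papers also give faster rates under growth or error bound conditions.

The expected decrease in one iteration dominates a multiple of $\|g(x_k)\|^2$. Hence the rates in objective value give $O(1/k)$ or $o(1/k)$ for $\mathbf E\|g(x_k)\|^2$. Splitting the run into two halves, as in Nesterov [13], gives $O(1/k^2)$ for the best iterate. To our knowledge, no exponent larger than one was known for the last iterate on general convex problems.

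More is known for linear iterations. Improving on Attia et al. [1], Dereziński and Dong [5] bounded the last-iterate squared residual of the Kaczmarz method, and of coordinate descent on quadratics, by $O(k^{-3/4})$ times the initial squared error. They subsequently obtained the optimal factor $O(1/k)$ for Kaczmarz-type iterations [6]. These bounds are dimension free, but they rely on linearity, which is lost with a regularizer, a nonquadratic $f$ or an adaptive metric. For objective values of the subgradient method, Beretta et al. [2] showed that the last iterate behaves better in fixed dimension than in the dimension-free worst case. We find a similar distinction for the residual of RCD.

Comparing the last iterate with earlier iterates is an idea used by Shamir and Zhang [15]. Our packing argument is related in spirit to the use of finite nets of directions in the theory of self-contracted curves [4].

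### 1.2. Core ideas and major contributions

1. **Optimal rates.** We bound $\mathbf E\|g(x_k)\|^2$ by a constant times $(F(x_0)-\inf F)/k$, with an exponential tail. If the initial level set is bounded, this gives $\mathbf E\|g(x_k)\|^2=o(k^{-2})$ and $\|g(x_k)\|=o(\sqrt{\log k}/k)$ almost surely (Theorem 4.5).
2. **A multiscale argument.** We examine the average decrease of $F$ over the last $m,2m,4m,\dots$ iterations. Each large increase in this average towards the end of the run forces the iterates to approach their endpoint from a new direction. Only boundedly many such directions fit in $\mathbb R^N$.
3. **A dimension-free rate.** We prove $\mathbf E\|g(x_k)\|^2=O(k^{-1-c})$ with explicit constants that do not involve $N$ (Theorem 5.2).
4. **Matching examples.** The almost sure rate is exact (Theorem 6.1). The constant in item 1 must be doubly exponential in $N$. For unit steps and metrics with eigenvalues in $[\lambda,\Lambda]$, the best dimension-free $c$ has order $\sqrt{\lambda/\Lambda}$ (Theorem 6.3).

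We make two restrictions relative to [7, Theorem 4.5]. First, we use convexity of $f$. Second, when $\Psi\ne0$, inexact solves must satisfy more than the residual test of [7]. Exact solves qualify, as do the tests of [8] and [12]. Section 6 shows that neither restriction can be dropped.

### 1.3. Format of the paper

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the main theorem, and Section 5 gives the dimension-free analysis. The lower bounds are in Section 6.

## 2. Preliminaries

The norm is Euclidean and logarithms are natural.

### 2.1. Block structure

We write $x=(x^{(1)},\dots,x^{(n)})$ and $\Psi(x)=\sum_{j=1}^n\Psi_j(x^{(j)})$, where each $\Psi_j$ is proper, closed and convex. For $S\subseteq\{1,\dots,n\}$, the vector $v_S$ is obtained from $v$ by setting the blocks outside $S$ to zero.

### 2.2. Stationarity measures

Fix $\beta>0$. The residual, denoted by $g(x;0)$ in [7], is
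$$g(x):=\tfrac1\beta\big(x-\operatorname{prox}_{\beta\Psi}(x-\beta\nabla f(x))\big).$$
For $x\in\operatorname{dom}\Psi$ we also use the standard model gaps
$$G_j(x):=\max_{h}\Big\{\Psi_j(x^{(j)})-\Psi_j(x^{(j)}+h)-\langle\nabla_jf(x),h\rangle-\tfrac1{2\beta}\|h\|^2\Big\}.$$
The maximum is attained at $h=-\beta g^{(j)}(x)$. Put $G_S:=\sum_{j\in S}G_j$ and $G:=\sum_{j=1}^nG_j$.

The next lemma is a blockwise form of the usual proximal gradient inequality.

**Lemma 2.1.** *Let $f$ be convex and $x\in\operatorname{dom}\Psi$. For every $S$,*
$$G_S(x)\ge\tfrac\beta2\|g_S(x)\|^2.\tag{2.1}$$
*If $z$ agrees with $x$ outside $S$, then*
$$F(z)\ge F(x)+\langle g(x),z-x\rangle-G_S(x).\tag{2.2}$$

*Proof.* Write $g=g(x)$. The definition of the proximal map gives $g^{(j)}-\nabla_jf(x)\in\partial\Psi_j(x^{(j)}-\beta g^{(j)})$. The corresponding subgradient inequality can be written as
$$\langle\nabla_jf(x),z^{(j)}-x^{(j)}\rangle+\Psi_j(z^{(j)})-\Psi_j(x^{(j)})\ge\langle g^{(j)},z^{(j)}-x^{(j)}\rangle-G_j(x)+\tfrac\beta2\|g^{(j)}\|^2.$$
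Taking $z=x$ gives (2.1). Summing over $j\in S$ and using convexity of $f$ gives (2.2). ∎

By (2.1), it suffices to bound $G(x_k)$.

## 3. The Algorithm

At iteration $k$, a set $S_k$ is sampled and a symmetric matrix $H_k$ is chosen on its coordinates. For $t$ supported on $S_k$, define
$$\ell_k(t):=\Psi(x_k)-\Psi(x_k+t)-\langle\nabla f(x_k),t\rangle,\qquad Q_k(t):=\tfrac12\langle t,H_kt\rangle-\ell_k(t).$$
The function $\ell_k$ is concave and $\ell_k(0)=0$.

**Algorithm 1 (RCD).** Choose $x_0\in\operatorname{dom}\Psi$, $\theta\in(0,1/2)$ and $\nu\in(0,1]$. For $k=0,1,\dots$:

1. Sample $S_k\subseteq\{1,\dots,n\}$ and choose $H_k$.
2. Find $t_k$, supported on $S_k$, such that
$$Q_k(t_k)\le0\quad\text{and}\quad\ell_k(t_k)\ge\nu G_{S_k}(x_k).\tag{3.1}$$
3. Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x_k)-F(x_k+\alpha t_k)\ge\theta\ell_k(\alpha t_k)$.
4. Set $x_{k+1}=x_k+\alpha_kt_k$.

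### 3.1. Sampling and Hessian approximation (Step 1)

Let $\mathcal F_k$ denote the history before $S_k$ is drawn.

**Assumption 3.1.** There are constants $p>0$ and $0<\lambda\le\Lambda$ such that $\mathbf P(j\in S_k\mid\mathcal F_k)\ge p$ and $\lambda I\preceq H_k\preceq\Lambda I$ for all $j$ and $k$.

Both $H_k$ and $t_k$ may depend on $S_k$ and on the whole history. No relation between successive matrices is required.

### 3.2. The search direction (Step 2)

Condition (3.1) involves only the sampled coordinates. To compare it with existing tests, write $S=S_k$ and define the model residual
$$\hat g(t):=\tfrac1\beta\big[x_k+t-\operatorname{prox}_{\beta\Psi}\big(x_k+t-\beta(\nabla f(x_k)+H_kt)\big)\big]_S .$$
Note that $\hat g(0)=g_S(x_k)$. For a fixed $\eta\in[0,1)$, the test of [7] is
$$Q_k(t)<0\quad\text{and}\quad\|\hat g(t)\|\le\eta\|\hat g(0)\|.\tag{3.2}$$
If $\hat g(0)=0$, one takes $t=0$, which satisfies (3.1).

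**Lemma 3.2.** *Let Assumption 3.1 hold. Each of the following implies (3.1), with $\nu$ depending only on $\eta,\beta,\lambda,\Lambda$.*

*(i) The test of [12], namely $Q_k(t)\le(1-\eta)\min Q_k$. Here one can take $\nu=(1-\eta)\min\{1,1/(\beta\Lambda)\}$.*

*(ii) The test (3.2), when $\Psi=0$.*

*(iii) The test of [8], namely $Q_k(t)<0$ and $\operatorname{dist}(\hat g(t),\partial Q_k(t))^2+\|\hat g(t)\|^2\le\eta^2\|\hat g(0)\|^2$.*

*Proof.* Let $s=\min\{1,1/(\beta\Lambda)\}$ and $\bar t=-\beta g_S(x_k)$. Concavity of $\ell_k$ gives
$$-\min Q_k\ge-Q_k(s\bar t)\ge s\big(\ell_k(\bar t)-\tfrac1{2\beta}\|\bar t\|^2\big)=sG_S(x_k).$$
Since $\ell_k\ge-Q_k$, this proves (i).

In the other two cases (3.2) holds. The map $\hat g$ is $(2/\beta+\Lambda)$-Lipschitz, so $(1-\eta)\|\hat g(0)\|\le(2/\beta+\Lambda)\|t\|$. Also $\ell_k(t)\ge\frac\lambda2\|t\|^2$. Therefore
$$\|\hat g(0)\|^2\le C\ell_k(t),\qquad C:=\frac{2(2/\beta+\Lambda)^2}{\lambda(1-\eta)^2}.$$
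If $\Psi=0$, then $G_S(x_k)=\frac\beta2\|\hat g(0)\|^2$, which proves (ii).

In case (iii), some $u\in\partial Q_k(t)$ has $\|u\|^2\le2\|\hat g(0)\|^2$. Strong convexity gives $Q_k(t)-\min Q_k\le\|u\|^2/(2\lambda)\le C\ell_k(t)/\lambda$. Hence $sG_S(x_k)\le(1+C/\lambda)\ell_k(t)$. ∎

## 4. Global convergence theory for the last iterate

Throughout Sections 4 and 5, Assumption 3.1 and the following assumption are in force.

**Assumption 4.1.** The function $f$ is convex and differentiable, and $F^*:=\inf F>-\infty$. There is $L>0$ such that $\|(\nabla f(x+t)-\nabla f(x))_S\|\le L\|t\|$ for every $x$, every set $S$ that can be sampled, and every $t$ supported on $S$.

We write
$$\Delta_k:=F(x_k)-F^*,\qquad d_k:=F(x_k)-F(x_{k+1}),\qquad\xi_k:=\frac{G_{S_k}(x_k)}{G(x_k)},$$
with $\xi_k:=1$ if $G(x_k)=0$. Then $\xi_k\in[0,1]$ and $\mathbf E[\xi_k\mid\mathcal F_k]\ge p$.

Convexity of the exponential gives $\mathbf E[e^{-\xi_k}\mid\mathcal F_k]\le e^{-(1-1/e)p}$. Since $1-1/e\ge5/8$, Markov's inequality shows that every fixed interval $W$ of iterations satisfies
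$$\mathbf P\Big(\sum_{k\in W}\xi_k<\tfrac12p|W|\Big)\le e^{-p|W|/8}.\tag{4.1}$$

The first lemma is the usual line search estimate; its proof follows [3, 7].

**Lemma 4.2.** *The step sizes satisfy $\alpha_k\ge\min\{1,(1-\theta)\lambda/(2L)\}$. Let $\underline\alpha>0$ be this number, or any other deterministic lower bound on the step sizes. With $a:=\theta\lambda/2$ and $\gamma:=\theta\underline\alpha\nu<1$,*
$$d_k\ge a\|x_{k+1}-x_k\|^2,\qquad d_k\ge\gamma\xi_kG(x_k),\qquad\mathbf Ed_k\ge\gamma p\,\mathbf EG(x_k).\tag{4.2}$$

*Proof.* For $\alpha\in(0,1]$, concavity and (3.1) give $\ell_k(\alpha t_k)\ge\alpha\ell_k(t_k)\ge\frac{\alpha\lambda}2\|t_k\|^2$. By Assumption 4.1,
$$F(x_k)-F(x_k+\alpha t_k)\ge\ell_k(\alpha t_k)-\tfrac L2\alpha^2\|t_k\|^2.$$
Thus every trial step $\alpha\le(1-\theta)\lambda/L$ is accepted, which gives the bound on $\alpha_k$. The inequalities (4.2) follow from $d_k\ge\theta\alpha_k\ell_k(t_k)$ and (3.1). ∎

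Define the constants
$$A:=\frac4{\gamma p},\qquad M:=\sqrt{\frac{2A}{a\beta}},\qquad K_0:=\big(128(1+M)^2\big)^{(1+16M)^N},\qquad K:=\frac{50K_0}{(\gamma p)^2}.$$

The next lemma is the main step. It concerns a single realization of the algorithm, and shows that the final iterations cannot account for much more than their proportional share of the total decrease.

**Lemma 4.3.** *Let $T\ge m\ge2A$, with $T$ and $m$ integers. Put $m_l:=2^lm$, and let $J$ be the largest integer with $m_J\le T$. Suppose that the intervals $W_l:=\{T-m_l,\dots,T-m_{l-1}-1\}$ satisfy*
$$\sum_{k\in W_l}\xi_k\ge\tfrac12p|W_l|,\qquad l=1,\dots,J.\tag{4.3}$$
*Then $F(x_{T-m})-F(x_T)\le2K_0m\Delta_0/T$.*

*Proof.* Put $z:=x_T$ and
$$D_l:=F(x_{T-m_l})-F(z),\qquad\rho_l:=D_l/m_l\qquad(0\le l\le J).$$
We may assume $D_0>0$. The sequence $D_l$ is nondecreasing, so $\rho_l\ge\rho_{l-1}/2>0$. Since $\rho_J\le2\Delta_0/T$, it is enough to prove $\rho_0\le K_0\rho_J$.

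*Step 1: one point for each scale.* For $l\ge1$, let $y_l$ be an iterate that minimizes $G(x_k)$ over $k\in W_l$. As $|W_l|=m_l/2$, inequalities (4.2) and (4.3) give
$$G(y_l)\le A\rho_l\le D_l/4.\tag{4.4}$$
The last inequality uses $m_l\ge4A$. Monotonicity of $F(x_k)$, the Cauchy–Schwarz inequality and (4.2) give
$$D_{l-1}\le F(y_l)-F(z)\le D_l,\qquad\|y_l-z\|^2\le m_lD_l/a.$$
Define
$$u_l:=\frac{\sqrt a\,(y_l-z)}{m_l\sqrt{\rho_l}},\qquad w_l:=\frac{g(y_l)}{\sqrt{a\rho_l}}.$$
Then $\|u_l\|\le1$, and $\|w_l\|\le M$ by (2.1) and (4.4).

*Step 2: separation of directions.* Suppose that $1\le l<j\le J$ and
$$\rho_{l-1}\ge\rho_l\ge64(1+M)^2\rho_j.\tag{4.5}$$
The first inequality gives $F(y_l)-F(z)\ge D_l/2$. Apply (2.2) at $y_l$, with $S=\{1,\dots,n\}$, to the points $z$ and $y_j$. Using (4.4), we obtain
$$\langle g(y_l),y_l-z\rangle\ge F(y_l)-F(z)-G(y_l)\ge D_l/4,$$
$$\langle g(y_l),y_j-y_l\rangle\le F(y_j)-F(y_l)+G(y_l)\le D_j.$$
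Moreover, $\langle g(y_l),y_l-z\rangle=D_l\langle w_l,u_l\rangle\le MD_j$. It follows that
$$\langle w_l,u_l\rangle\ge\frac14,\qquad\langle w_l,u_j\rangle\le\frac{(1+M)D_j}{m_j\sqrt{\rho_l\rho_j}}=(1+M)\sqrt{\frac{\rho_j}{\rho_l}}\le\frac18.$$
Therefore $\|u_l-u_j\|\ge1/(8M)$.

*Step 3: packing.* Let $\Gamma:=128(1+M)^2$ and $P:=\lfloor(1+16M)^N\rfloor$. Suppose that $\rho_0>\Gamma^P\rho_J$. For $i=0,\dots,P$, let $l_i$ be the smallest index with $\rho_{l_i}\le\Gamma^i\rho_J$. Then $l_i\ge1$ and
$$\rho_{l_i-1}>\Gamma^i\rho_J\ge\rho_{l_i}>\tfrac12\Gamma^i\rho_J.$$
If $i>i'$, these inequalities show that $l_i<l_{i'}$ and that (4.5) holds for $(l,j)=(l_i,l_{i'})$.

By Step 2, the $P+1$ open balls of radius $1/(16M)$ centred at the points $u_{l_i}$ are disjoint. They lie in a ball of radius $1+1/(16M)$. Comparing volumes gives $P+1\le(1+16M)^N$, a contradiction. Hence $\rho_0\le\Gamma^P\rho_J\le K_0\rho_J$. ∎

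If the level set $\mathcal L:=\{x:F(x)\le F(x_0)\}$ is bounded, the solution set $X^*$ is nonempty. In that case we put
$$R:=\max_{x\in\mathcal L}\operatorname{dist}(x,X^*),\qquad B:=\Delta_0+R^2/\beta.$$
The following estimates for objective values are of a known type [11, 12, 14]. We include a proof for the present setting.

**Lemma 4.4.** *If $\mathcal L$ is bounded, then $\mathbf E\Delta_k\le2B/(\gamma pk)$ for $k\ge1$. Moreover, $k\,\mathbf E\Delta_k\to0$, and $k\Delta_k\to0$ with probability one.*

*Proof.* Let $r_k:=\operatorname{dist}(x_k,X^*)$ and $b_k:=\Delta_k+r_k^2/\beta\le B$. Lemma 2.1 gives $\Delta_k\le G(x_k)+r_k\sqrt{2G(x_k)/\beta}$. Multiplying by $\Delta_k$ and using Young's inequality, we get $\Delta_k^2\le2b_kG(x_k)$. By the Cauchy–Schwarz inequality, also $(\mathbf E\Delta_k)^2\le2\,\mathbf Eb_k\,\mathbf EG(x_k)$.

A gap that reaches zero stays zero. While the gaps are positive, (4.2) yields
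$$\frac1{\mathbf E\Delta_{k+1}}-\frac1{\mathbf E\Delta_k}\ge\frac{\gamma p}{2\,\mathbf Eb_k},\qquad\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\gamma\xi_k}{2b_k}.\tag{4.6}$$
Summing the first inequality proves the explicit bound.

Since $\Delta_k$ is monotone, it follows that $\Delta_k\to0$ almost surely. Compactness of $\mathcal L$ and lower semicontinuity of $F$ give $r_k\to0$. Thus $b_k\to0$ almost surely, and $\mathbf Eb_k\to0$ by bounded convergence. By (4.1) and the Borel–Cantelli lemma, almost surely $\sum_{i<k}\xi_i\ge pk/2$ for all large $k$. Summing the inequalities (4.6) and dividing by $k$ now proves both limits. ∎

We can now prove the main result.

**Theorem 4.5.** *Let Assumptions 3.1 and 4.1 hold.*

*(i) For every $k\ge0$ and $\delta\in(0,1)$,*
$$\frac\beta2\,\mathbf E\|g(x_k)\|^2\le\mathbf EG(x_k)\le\frac{K\Delta_0}{k+1},\qquad\mathbf P\Big(G(x_k)>\frac{K\Delta_0}{k+1}\log\frac4{p\delta}\Big)\le\delta.$$

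*(ii) If $\mathcal L$ is bounded, then $\mathbf EG(x_k)\le8KB/(\gamma pk^2)$ for $k\ge1$. Furthermore,*
$$\mathbf E\|g(x_k)\|^2=o(k^{-2}),\qquad\text{and}\qquad\|g(x_k)\|=o\Big(\frac{\sqrt{\log k}}k\Big)\ \text{ with probability one.}$$

*Proof.* (i) We may assume $\Delta_0>0$. Put $T=k+1$ and $Y:=Td_k/(2K_0\Delta_0)$. Let $m\ge2A$ be an integer, so that $pm/8\ge1$. If $m>T$, then $Y\le m$ because $d_k\le\Delta_0$. If $m\le T$, Lemma 4.3 gives $Y\le m$ unless (4.3) fails. Since $|W_l|\ge lm$, inequality (4.1) gives
$$\mathbf P(Y>m)\le\sum_{l\ge1}e^{-plm/8}\le2e^{-pm/8}.\tag{4.7}$$
Consequently,
$$\mathbf EY\le\sum_{m\ge0}\mathbf P(Y>m)\le2A+1+\frac{16}p\le\frac{25}{\gamma p}.$$
The bound in expectation follows from (4.2) and (2.1).

For the tail bound, note that $\mathbf P(\xi_k\ge p/2\mid\mathcal F_k)\ge p/2$, because $\xi_k\le1$ has conditional mean at least $p$. Let $u:=4mK_0\Delta_0/(\gamma pT)$. If $G(x_k)>u$ and $\xi_k\ge p/2$, then $Y>m$ by (4.2). As $G(x_k)$ is $\mathcal F_k$-measurable, (4.7) gives
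$$\mathbf P(G(x_k)>u)\le\tfrac4pe^{-pm/8}.$$
Choose $m=\lceil2A\log\frac4{p\delta}\rceil\le\frac9{\gamma p}\log\frac4{p\delta}$. Then the right-hand side is at most $\delta$, and $u\le\frac{K\Delta_0}T\log\frac4{p\delta}$.

(ii) Let $s=\lceil k/2\rceil$. Conditionally on $\mathcal F_s$, the iterations from $s$ onwards satisfy the same assumptions, and $k-s+1\ge k/2$. Part (i), with $\delta=k^{-2}$ and $k\ge2$ in the tail bound, therefore gives
$$\mathbf EG(x_k)\le\frac{2K}k\,\mathbf E\Delta_s,\qquad\mathbf P\Big(G(x_k)>\frac{2K\Delta_s}k\log\frac{4k^2}p\Big)\le k^{-2}.$$
The claims follow from Lemma 4.4, the Borel–Cantelli lemma and (2.1). ∎

**Remark 4.6.** For a deterministic method that updates every block, the statement in expectation reads $\|g(x_k)\|=o(1/k)$. Thus the theorem also covers variable metric proximal gradient and proximal Newton-type methods, with no logarithm.

## 5. Dimension-free convergence theory

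The constant $K$ is very large when $N$ is large. We now prove a bound with moderate constants and a smaller exponent.

**Assumption 5.1.** There is $\sigma\ge1$ such that $\mathbf P(j\in S_k\mid\mathcal F_k)\le\sigma p$ for all $j$ and $k$.

One can always take $\sigma=1/p$. For uniform sampling, $\sigma=1$.

**Theorem 5.2.** *Let Assumptions 3.1, 4.1 and 5.1 hold, and put*
$$C_1:=\frac\sigma\gamma,\qquad C_2:=\sqrt{\frac{2\sigma}{a\beta\gamma}},\qquad c:=\frac1{2C_1+4C_2}.$$
*Then*
$$\mathbf EG(x_k)\le\frac{2\Delta_0}{\gamma p\,(k+2)^c}\qquad(k\ge0).$$
*If $\mathcal L$ is bounded, then $\mathbf EG(x_k)\le16B\,(\gamma p)^{-2}k^{-1-c}$ for $k\ge1$.*

*Proof.* Let $T=k+1$ and $e_m:=\mathbf Ed_{T-m}$ for $1\le m\le T$. Fix $m$ and put $s=T-m$. The points $x_s$ and $x_T$ agree outside $S_s\cup\dots\cup S_{T-1}$. Hence (2.2) gives
$$F(x_s)-F(x_T)\le\sum_{i=s}^{T-1}\Big(G_{S_i}(x_s)+\|g_{S_i}(x_s)\|\,\|x_{i+1}-x_i\|\Big).$$
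For $i\ge s$, the point $x_s$ is $\mathcal F_i$-measurable, so $\mathbf EG_{S_i}(x_s)\le\sigma p\,\mathbf EG(x_s)\le C_1e_m$. Take expectations and apply (2.1), (4.2) and the Cauchy–Schwarz inequality. This gives
$$\sum_{i=1}^me_i\le C_1me_m+C_2\sqrt{e_m}\sum_{i=1}^m\sqrt{e_i}.\tag{5.1}$$

Put $h_m:=m^{-c/2}\sqrt{e_m}$ and $Z:=\sum_{m=1}^Th_m^2$. Multiply (5.1) by $m^{-1-c}$ and sum over $m$. Since $\sum_{m=i}^Tm^{-1-c}\ge(i^{-c}-(T+1)^{-c})/c$ and $\sum_ie_i\le\Delta_0$, the left-hand side is at least $(Z-(T+1)^{-c}\Delta_0)/c$. The right-hand side is at most
$$C_1Z+C_2\sum_{m=1}^Th_m\Big(\frac1m\sum_{i=1}^mh_i\Big)\le(C_1+2C_2)Z=\frac Z{2c}.$$
Here we used the Cauchy–Schwarz inequality and Hardy's inequality $\sum_m(m^{-1}\sum_{i\le m}h_i)^2\le4\sum_mh_m^2$ [9, Theorem 326].

It follows that $\mathbf Ed_k=e_1\le Z\le2\Delta_0(T+1)^{-c}$, and (4.2) proves the first claim. For the second, apply the first claim from iteration $\lceil k/2\rceil$ and use Lemma 4.4 and $c<1$. ∎

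**Remark 5.3.** Consider uniform sampling, exact solves and unit steps. Take $\beta=1/\Lambda$ and put $\kappa:=\Lambda/\lambda$. Then $\gamma=\theta$ and $c=\theta/(2+8\sqrt\kappa)$. In particular, the exponent does not depend on the number or size of the blocks.

## 6. Worst-case examples

Two scalar examples, both with $\Psi=0$, $H_k=1$ and exact solves, settle the simplest questions. In each, unit steps are accepted.

- Let $f(x)=\sqrt{1+x^2}$ and $x_0=k+1$. Every step has length less than one, so $x_k\ge1$ and $g(x_k)^2\ge1/2$. Since $\Delta_0\le R=k+1$, the powers of $k$ in both explicit bounds on $\mathbf EG(x_k)$ in Theorem 4.5 are optimal.
- Let $f(x)=\cos x$. The iteration $x\mapsto x+\sin x$ maps $[0,\pi]$ onto itself, so for every $k$ some start gives $x_k=\pi/2$. Then $|g(x_k)|=1$ and $\Delta_0\le2$. Thus Theorem 4.5(i) needs convexity.

Symbols introduced in the proofs below are local to each proof.

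### 6.1. The almost sure rate is exact

**Theorem 6.1.** *Let $\omega_k>0$ be any sequence tending to zero. There is a problem (1.1) on $\mathbb R^2$, with a unique minimizer and coordinate Lipschitz constants $2$ and $1$, that has the following property. If one coordinate is sampled uniformly and independently at each iteration, $H_k$ is its Lipschitz constant, the solves are exact and $\beta=1$, then from a suitable $x_0$,*
$$\limsup_{k\to\infty}\frac{k\,\|g(x_k)\|}{\omega_k\sqrt{\log k}}=\infty\quad\text{with probability one.}$$

*Proof.* For $i\ge1$ let $b_i:=8^{-i}$. Choose strictly increasing integers $m_i$, and put
$$\mu_i:=m_i^{-1/2},\qquad T_i:=m_i4^{m_i},\qquad\varepsilon_i:=b_i\mu_i4^{-m_i}=b_i\sqrt{m_i}/T_i.$$
We take $m_i$ so large that $\mu_i\le b_{i+1}$ and $\omega_k\le b_i/i$ for all $k\ge T_i$.

*The problem.* We define three convex functions, each vanishing at zero.

- The function $\psi$ is even. Its derivative equals $\mu_i$ on $[b_i,7b_i]$, equals $\mu_1$ on $[b_1,\infty)$, and is interpolated linearly in the gaps. Thus $\psi'$ is $1$-Lipschitz and $0\le\psi'(s)\le\min\{s,1\}$ for $s\ge0$.
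- The function $h$ is $+\infty$ on $(-\infty,0)$ and continuous on $[0,\infty)$. It has slope $\varepsilon_i$ on $[\psi(b_i),\psi(8b_i)]$ and slope $\varepsilon_1$ on $[\psi(b_1),\infty)$.
- The function $\chi$ has derivative $\chi'(r)=\min\{1,\max\{0,r\}\}$.

Write $x=(s,y)$ and set
$$f(s,y):=\chi(\psi(s)-y),\qquad\Psi(s,y):=h(y),\qquad x_0:=(1,\psi(1)).$$
Since $\chi$ is convex and nondecreasing, $f$ is convex. It has the stated Lipschitz constants. The origin is the unique minimizer of $F$, and the level sets are bounded. Exact solves give $\ell_k(t_k)\ge\langle t_k,H_kt_k\rangle$, so a unit step decreases $F$ by at least $\ell_k(t_k)/2$ and is accepted.

*The iterations.* Put $r:=\psi(s)-y$. As long as $0\le s\le1$ and $0\le y\le\psi(s)$, the two possible updates are
$$s^+=s-\tfrac12\psi'(s)r,\qquad y^+=\operatorname{prox}_h(\psi(s)).$$
Both preserve these inequalities. For the first update, this follows from $s^+\ge s/2$ and $\psi(s^+)\ge\psi(s)-\frac12\psi'(s)^2r\ge y$.

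For $s\in[2b_i,7b_i]$ we have $\psi(s)-\varepsilon_i\ge\psi(b_i)$. Therefore
$$\operatorname{prox}_h(\psi(s))=\psi(s)-\varepsilon_i,\qquad g^{(2)}(s,y)=\varepsilon_i-r.\tag{6.1}$$

Let $\tau_i$ be the first iteration at which $y$ is sampled while $s\le7b_i$. It is finite almost surely, because $x_k\to0$ by Lemma 4.4. Every earlier update of $y$ took place at some $s>7b_i$. By monotonicity of $\operatorname{prox}_h$, just before iteration $\tau_i$ we have
$$\psi(s)\ge y\ge\psi(7b_i)-\varepsilon_i\ge\psi(6b_i).$$
Hence, just after that iteration, $s\in[6b_i,7b_i]$ and $r=\varepsilon_i$.

Consider the next $2T_i$ iterations. An update of $y$ resets $r$ to $\varepsilon_i$. An update of $s$ multiplies $r$ by $1-1/(2m_i)$ and decreases $s$ by at most $\mu_i\varepsilon_i/2=b_i/(2T_i)$. By induction, $s$ stays in $[5b_i,7b_i]$ and this description remains valid throughout.

*Long runs.* Divide the last $T_i$ of these iterations into $4^{m_i}$ intervals of length $m_i$. Since $\tau_i$ is a stopping time for the samples, the probability that every interval contains an update of $y$ is
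$$(1-2^{-m_i})^{4^{m_i}}\le\exp(-2^{m_i}).$$
This is summable in $i$. So almost surely, for all large $i$, some interval consists only of updates of $s$. At its end we have $k\ge T_i$ and $r\le e^{-1/2}\varepsilon_i$. By (6.1) and $\log T_i\le3m_i$,
$$\|g(x_k)\|\ge\frac{\varepsilon_i}3\ge\frac{b_i}6\frac{\sqrt{\log T_i}}{T_i}\ge\frac{b_i}6\frac{\sqrt{\log k}}k\ge\frac i6\,\omega_k\frac{\sqrt{\log k}}k.$$
Letting $i\to\infty$ completes the proof. ∎

### 6.2. Dependence on the dimension

To realize prescribed steps, we use the BFGS update of a multiple of the identity.

**Lemma 6.2.** *If $s:=\langle v,t\rangle>0$, there is a symmetric matrix $H$ with $Ht=v$ whose eigenvalues lie in $[\,s/(2\|t\|^2),\ 2\|v\|^2/s\,]$.*

*Proof.* Let $\mu:=\|v\|^2/s\ge s/\|t\|^2$ and $H:=vv^T/s+\mu(I-tt^T/\|t\|^2)$. If $v$ and $t$ are parallel, then $H=\mu I$. Otherwise, on their span $H$ has trace $2\mu$ and determinant $\mu s/\|t\|^2$, and on its orthogonal complement $H=\mu I$. The bounds follow. ∎

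Maxima of linear functions are a standard source of last-iterate lower bounds; see, for example, [10]. Here we smooth such a function and fit exponentially many of its pieces into a given dimension.

**Theorem 6.3.** *Let $\varepsilon\in(0,1]$, let $J\ge1$ be an integer, and put $N=2\lceil16\log(J+2)\rceil+2$. There are a convex function $f$ on $\mathbb R^N$, with $1$-Lipschitz gradient and a unique minimizer, and a run of RCD with $\Psi=0$ and one block, such that:*

*(i) all solves are exact, all steps are unit steps, and $\frac{\varepsilon^2}{16000}I\preceq H_i\preceq\frac12I$, up to some iteration $k\ge4^J$;*

*(ii) $\Delta_0\le83k/\varepsilon$, $R\le333k/\varepsilon$ and $\|\nabla f(x_k)\|^2=5\cdot4^J\ge k^{1-\varepsilon}$.*

*Proof.* *The function.* Let $d=N/2-1$. There are unit vectors $v_{-1},\dots,v_J\in\mathbb R^d$ with pairwise inner products at most $1/2$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $e^{-d/8}\le(J+2)^{-2}$.

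Write $\mathbb R^N=\mathbb R^{d+1}\times\mathbb R^{d+1}$. Place the vectors
$$b_j:=2^j(2v_j,-1),\qquad e_j:=(v_j,1)$$
in the first factor when $j$ is even, and in the second when $j$ is odd. Vectors with consecutive indices are then orthogonal, and
$$\|b_j\|^2=5\cdot4^j,\qquad\langle b_j,e_j\rangle=2^j,\qquad\langle b_j,e_l\rangle\le0\quad(j\ne l).$$
Define
$$\varphi(y):=\max\Big\{\tfrac14\|y\|,\ \max_{0\le j\le J}\langle b_j,y\rangle\Big\},\qquad f(x):=\min_y\Big\{\varphi(y)+\tfrac12\|x-y\|^2\Big\}.$$
The Moreau envelope $f$ is convex, has $1$-Lipschitz gradient, and has the unique minimizer $0$. If $\langle b_j,y\rangle=\varphi(y)$, then $b_j\in\partial\varphi(y)$, and so
$$\nabla f(y+b_j)=b_j,\qquad f(y+b_j)=\varphi(y)+\tfrac12\|b_j\|^2.\tag{6.2}$$

*The path.* Let $q:=4(1+\varepsilon)$. For $0\le j\le J$, put
$$m_j:=\lceil q^{J-j}\rceil,\qquad h_j:=20\sum_{l=j}^Jm_l4^l,\qquad z_j:=2^{-j}h_j(2e_{j-1}+e_j).$$
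The number $m_l4^l$ lies between $4^J(1+\varepsilon)^{J-l}$ and twice that value. Summing a geometric series gives $h_j\le80m_j4^j/\varepsilon$.

We have $\|z_j\|=\sqrt{10}\,2^{-j}h_j$ and $\langle b_j,z_j\rangle=\langle b_{j-1},z_j\rangle=h_j$, while $\langle b_l,z_j\rangle\le0$ for all other $l$. Hence $\varphi(z_j)=h_j$. For $j<J$, the linear function $\langle b_j,\cdot\rangle$ equals $\varphi$ at $z_j$ and $z_{j+1}$. By convexity, it equals $\varphi$ on the whole segment between them.

Let the iterates be, in order,
$$z_j+\tfrac i{m_j}(z_{j+1}-z_j)+b_j\qquad(0\le j<J,\ \ 0\le i<m_j),$$
followed by $x_k=z_J+b_J$, where $k=\sum_{j<J}m_j$.

*The path is a run of RCD.* In phase $j$, the gradient is $b_j$ by (6.2). The step is
$$t=(z_{j+1}-z_j)/m_j+\iota(b_{j+1}-b_j),$$
where $\iota=1$ at the last step of the phase and $\iota=0$ otherwise. Thus
$$-\langle b_j,t\rangle=(20+5\iota)4^j,\qquad\|t\|\le\Big(\tfrac32\sqrt{10}\cdot\tfrac{80}\varepsilon+5\Big)2^j\le\tfrac{400}\varepsilon2^j.$$
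Lemma 6.2 supplies a matrix $H$ with $Ht=-b_j$ and the stated eigenvalue bounds. By (6.2), the step decreases $f$ by $(20-\frac{15}2\iota)4^j\ge-\frac12\langle b_j,t\rangle$. The unit step is therefore accepted.

*The estimates.* We have $q^J\le k\le\frac83q^J$ and $(1+\varepsilon)^J\le q^{\varepsilon J}\le k^\varepsilon$. Hence
$$\|\nabla f(x_k)\|^2=5\cdot4^J=5q^J(1+\varepsilon)^{-J}\ge k^{1-\varepsilon}.$$
Also $\Delta_0=h_0+\frac52\le83k/\varepsilon$. Finally, $f(x)\ge\frac14\|x\|-\frac1{32}$ gives $R\le4\Delta_0+\frac18\le333k/\varepsilon$. ∎

The theorem has two consequences.

First, take $\varepsilon=1$ and $\beta=2$, so that $G=\|\nabla f\|^2$ and all parameters other than $N$ are fixed. Any constant $K$ for which Theorem 4.5(i) holds must satisfy $K\ge4^J/17$, where $J+2\ge e^{(N-4)/32}$. Together with the upper bound, this shows that the best constant has $\log\log K=\Theta(N)$ for these parameters.

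Second, fix $\kappa\ge8000$, take $\varepsilon=\sqrt{8000/\kappa}$, and let $J\to\infty$. Neither bound of Theorem 5.2 can hold with $c>\varepsilon$ and a constant independent of $N$. In the setting of Remark 5.3, the supremum $c^*$ of the valid dimension-free exponents therefore satisfies
$$\frac\theta{10\sqrt\kappa}\le c^*\le\frac{90}{\sqrt\kappa}.$$

### 6.3. The residual test alone is insufficient

For nonsmooth $\Psi$, the test (3.2) allows a decrease in $\Psi$ to offset an increase in $f$. The next result shows that this can destroy the rate.

**Proposition 6.4.** *Let $\eta\in(0,1)$ and $\beta=1$. On $\mathbb R^2\times\mathbb R$, let $f(u,w)=\frac12\|u\|^2$ and $\Psi(u,w)=|w|$. If (3.1) is replaced by (3.2), there is a run with one block, unit steps and $\frac\eta7I\preceq H_k\preceq\frac3\eta I$ such that $\|g(x_k)\|^2\ge\eta^2/(3200k)$ for infinitely many $k$.*

*Proof.* We use matrices $\operatorname{diag}(H,1)$ and points with $0<w\le\frac\eta2\|u\|$ and $\|u\|^2\le\frac13$. At such points,
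$$g(u,w)=(u,w),\qquad\hat g(t_u,t_w)=(u+Ht_u,\ w+t_w).$$
Let $u^\perp$ denote the rotation of $u$ through a right angle. Consider two moves.

- *Halving:* take $H=2I$ and $t=(-u/2,0)$.
- *Doubling*, allowed when $3\|u\|^2<w$: take $t=(\sqrt3u^\perp,-3\|u\|^2)$, and choose $H$ by Lemma 6.2 so that $Ht_u=-u+\frac\eta2u^\perp$.

The moves halve and double $\|u\|$, respectively, and their matrices satisfy the stated bounds. Both satisfy $\|\hat g(t)\|\le\eta\|u\|$. For halving, the model value is $-\frac14\|u\|^2$, and $F$ decreases by $\frac34\ell_k(t)$. For doubling, the model value is $(\frac{\sqrt3}4\eta+\frac92\|u\|^2-3)\|u\|^2<0$, and $F$ decreases by $\frac12\ell_k(t)$. So both moves pass (3.2) and the line search.

Start with $0<w\le\eta^2/256$ and $\|u\|^2=w/16$. Repeat the following stage, where $W$ denotes the value of $w$ at its beginning.

1. Halve until $2W/\eta\le\|u\|<4W/\eta$.
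2. Perform $m:=\lfloor\eta^2/(200W)\rfloor\ge1$ pairs of moves, each a doubling followed by a halving. This decreases $w$ by at most $48mW^2/\eta^2\le W/4$.
3. Double until $\|u\|^2\ge W/16$. The decrease in $w$ equals the increase in $\|u\|^2$, which is less than $W/4$.

Throughout the stage, $W/2\le w\le W\le\frac\eta2\|u\|$, so every move is allowed. At its end, $k\ge m+1>\eta^2/(200W)$. Hence $\|g(x_k)\|^2\ge W/16\ge\eta^2/(3200k)$. ∎

## 7. Conclusion

We have given a sharp quantitative form of the global convergence theorem for RCD on convex problems. With a bounded level set, the residual at the last iterate is $o(1/k)$ in root mean square and $o(\sqrt{\log k}/k)$ almost surely. The logarithm comes from long runs in which a block is not sampled, and it cannot be removed.

For arbitrary metrics, the optimal constant is doubly exponential in the dimension. We determined the dimension-free exponent for unit steps up to a factor depending only on $\theta$. Its exact value remains open, as does the best dependence on the dimension when the metrics are fixed.
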